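# LOGISTIC REGRESSION, POSITIVE MARGINS, AND THE NUMBER OF COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact conditional inference for logistic regression is studied on a full grid of equally spaced covariates, with at least one observation at every grid point. With three covariates, moves of degree at most 80 connect all tables with the same sufficient statistics, for any numbers of levels. They give a Markov chain that approaches the conditional distribution in time polynomial in the sample size. With four or more covariates no such bound on the degree exists, even when the maximum likelihood estimate does. With any number $m$ of covariates, degree $O(m^4/\eta)$ suffices for data that satisfy an overlap condition with parameter $\eta$, and mixing is polynomial for fixed $m$ and $\eta$.

*Key words and phrases.* Exact test, Markov basis, mixing time, lattice polygon.

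## 1. Introduction

This paper determines how many covariates a logistic regression can have before positive margins stop guaranteeing a Markov chain with small moves.

The data form a table with a row of successes, a row of failures, and a column for each combination of covariate levels. An exact test compares it with the other members of its *fiber* $S_0$, the set of tables with the same column sums and sufficient statistics. Following Diaconis and Sturmfels (1998), one samples the fiber by a Markov chain. If empty columns are allowed, the moves must have degree growing with the number of levels, even for one covariate (Diaconis, Graham, and Sturmfels (1996)).

Chen, Dinwoodie, Dobra, and Huber (2005) found that the difficulty disappears when all column sums are positive: for one equally spaced covariate, moves of degree four are enough. Hara, Takemura, and Yoshida (2010) proved the same for two covariates and conjectured it for any number. Kashimura, Numata, and Takemura (2010) showed that the separation property behind that proof fails in three dimensions, and one of their configurations also rules out degree four (Example 2.1). This leaves the questions of whether any bounded degree will do, and whether the resulting chain converges in a reasonable time.

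We answer both for full grids with positive column sums. The main result is Theorem 4.1: **with three covariates, moves of degree at most 80 connect every fiber**, and the chain mixes in time polynomial in the sample size. The bound on the degree does not depend on the numbers of levels, the column sums, or the responses. Proposition 2.1 shows that **three is the largest number of covariates for which such a bound exists**. With four, the degree needed can grow linearly with the number of levels.

The bad fibers come from data that a hyperplane almost separates, and this is the only source of trouble. Theorem 5.1 says that **with $m$ covariates, degree $O(m^4/\eta)$ suffices** if successes and failures have overlap $\eta$ in the sense of (6). Mixing is then polynomial for fixed $m$ and $\eta$. The theorem includes binary covariates.

Both theorems rest on rounding. The fiber has a linear programming relaxation, and we show that each of its vertices is close to an integer solution. The general proximity bound of Eisenbrand and Weismantel (2020) grows with the number of levels. Positivity removes that dependence, because every grid point offers a success to remove or a failure to replace. In §3 we pass from rounding to mixing by the method of Morris and Sinclair (2004). The rounding itself is done in §4 and §5.

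The exponents in the mixing bounds are large, and we have not tried to optimize them. We claim no advantage in running time over network methods (Mehta, Patel, and Senchaudhuri (2000)).

## 2. Notation and Examples

A *design* is a finite set $X\subset Z^m$ of *sites*. A *grid* is a design $\prod_{j=1}^m\{0,\dots,n_j\}$ with all $n_j\ge1$. There are $c_x$ subjects at site $x$, and **we assume throughout that $c_x\ge1$**. Number the subjects $1,\dots,N$. Subject $i$ has site $x_i$ and response $y_i$, which is 1 for a success and 0 for a failure. To *flip* a subject is to change its response.

Put $d=m+1$ and let $A$ be the $d\times N$ matrix with columns $(1,x_i)$. The sufficient statistic $Ay$ consists of the *count* $\sum y_i$ and the *moment* $\sum y_ix_i$. For $t\in Z^d$ let

$$\Omega=\{y\in\{0,1\}^N:Ay=t\},\qquad P=\{\zeta\in[0,1]^N:A\zeta=t\}.$$

Under the logistic model the conditional distribution of $y$ is uniform on $\Omega$. Counting successes by site maps $\Omega$ onto $S_0$ and gives the hypergeometric distribution there.

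A *move* is an integer increment to the table that preserves the constraints. Its *degree* is the sum of its positive entries, which equals the $L^1$ norm of its top row. Flipping $D$ subjects within $\Omega$ makes a move of degree at most $D$. Distances in $\mathbf R^N$ are measured in the $L^1$ norm, and distances in $\mathbf R^m$ in the maximum norm.

On a face of $P$ of dimension $k$, all but at most $d+k$ coordinates are fixed at 0 or 1. So a vertex has at most $d$ fractional coordinates, and adjacent vertices are within distance $d+1$.

Let $\ell(x)=\alpha+\beta\cdot x$ and $\zeta\in P$. The *misplaced mass* of subject $i$ is $1-\zeta_i$ if $\ell(x_i)>0$, and $\zeta_i$ otherwise. The *loss*

$$H_\ell=\sum_i(\text{misplaced mass of }i)\,|\ell(x_i)|=\sum_i\max\{\ell(x_i),0\}-(\alpha,\beta)\cdot t \tag{1}$$

is the same for every $\zeta\in P$. On a grid, the maximum likelihood estimate exists if and only if $H_\ell>0$ for all $\ell\neq0$ (Albert and Anderson (1984)).

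**Example 2.1** (Degree Six). The plane $\ell(x)=3x_1+4x_2+5x_3-15=0$ contains exactly four sites of $\{0,\dots,5\}^3$. They satisfy

$$(5,0,0)+(1,3,0)+(0,0,3)=3\,(2,1,1),$$

as in Example 4.7 of Kashimura, Numata, and Takemura (2010). Let all column sums be 3. Put successes where $\ell>0$ and at $(2,1,1)$, and failures elsewhere. Then $H_\ell=0$, so all tables in the fiber agree off the plane. The fiber has two tables, and they differ by a move of degree six.

With one more covariate, a hyperplane section can have only a few sites and a very long relation among them.

**Proposition 2.1.** Let $m\ge4$ and $M\ge3$. There is a grid in $Z^m$ with at most $2M+3$ levels per covariate, and a table on it for which the maximum likelihood estimate exists, whose fiber is not connected by the moves of degree less than $(M+1)/6$. The column sums are all equal, and for $m\geq5$ they are all 1.

*Proof.* First let $m=4$, with $X=\{0,\dots,M+2\}^4$ and any common column sum $c\ge2M+3$. Write $z=M+2-x_1-x_2-x_3-x_4$ and

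$$\ell(x)=(M+1)x_1-x_2+Mx_4-M(M+1)z.$$

We list the sites with $\ell(x)=j$, for $j\in\{-1,0,1\}$. If $z\le-1$, then $x_2\ge M(M+1)|z|-1>M+2+|z|$, which is impossible. If $z\ge2$, then $\ell(x)\le-M(M+1)$. If $z=0$, then $x_2=(M+1)x_1+Mx_4-j$, which forces $x_1+x_4\le1$. If $z=1$, then $x_1=(M+1)x_2+Mx_3+j$, which forces $x_2+x_3\le1$. So there are at most six sites for each $j$. For $j=0$ there are five:

$$p_1=(0,M,1,1),\quad p_2=(M,0,1,0),\quad p_3=(1,M+1,0,0),$$
$$p_4=(0,0,M+2,0),\quad p_5=(0,0,0,M+1).$$

They span the hyperplane $\ell=0$, and their integer affine relations are the multiples of

$$(M+1)p_1+p_2=Mp_3+p_4+p_5. \tag{2}$$

Put $M+1$ successes at each $p_k$. Put successes where $\ell>0$ and failures where $\ell<0$, except for one failure at $(1,0,0,M)$, where $\ell=1$. An affine function with zero loss must vanish at each $p_k$, so it is a multiple of $\ell$. Both $\ell$ and $-\ell$ have positive loss, so the estimate exists.

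Since $H_\ell=1$, every table in the fiber has exactly one misplaced subject off the hyperplane, at one of at most 12 sites. Two tables with the same exceptional site differ by a multiple of (2). Hence the number of successes at $p_1$ lies in at most 12 residue classes modulo $M+1$. This number is $M+1$ in our table, and it is 0 in the table obtained by applying (2) once. Some step of any path between the two changes it by at least $(M+1)/12$. That step has degree at least $(M+1)/6$.

For $m\ge5$, multiply $X$ by $X'=\{0,\dots,2M+2\}\times\{0,1,2\}^{m-5}$ and put one subject at each site. Take $c=|X'|$, which is odd. Lift both tables so that the successes in each copy of $X'$ are symmetric about its center. The two lifts have the same statistics, and summing over $X'$ does not increase the degree of a move. So the same lower bound holds.

In the copy over $p_k$, the successes and the failures have the same barycenter. A function with zero loss therefore vanishes on that whole copy, and is again a multiple of $\ell$. So the estimate exists. □

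The same five points disprove Conjecture 5.1 of Kashimura, Numata, and Takemura (2010) in dimension four. Take $\{\ell>0\}\cup\{p_1,p_2\}$ and its complement in the grid. No sum of $k\le M+1$ points of one set equals a sum of $k$ points of the other, but by (2) their convex hulls meet.

## 3. Markov Chains

For an even integer $D$, the chain $\mathcal M_D$ on $\Omega$ stays put with probability $1/2$. Otherwise it does the following.

- Draw $D$ times, uniformly and with replacement, from the $N$ subjects and one blank.
- Flip the set of subjects drawn if the result is in $\Omega$, and stay put if it is not.

The chain is symmetric. It treats subjects at the same site alike, so it induces a Markov chain on $S_0$, with moves of degree at most $D$ and the hypergeometric stationary distribution.

Morris and Sinclair (2004) analyzed walks on knapsack solutions by flipping coordinates in a random order that is both balanced and nearly uniform. We need a form of their construction that stays exactly on the constraints, and we get it from a parametric linear program.

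**Proposition 3.1.** Let $w_1,\dots,w_n\in\mathbf R^d$ sum to zero, and let $\Pi=\{\sigma\in[0,1]^n:\sum\sigma_iw_i=0\}$. There is a random edge path in $\Pi$ from $\mathbf 0$ to $\mathbf 1$ that visits each vertex $\sigma$ with probability at most

$$e^{2(d+1)}\sum_B\binom{n-|B|}{k_B}^{-1}.$$

The sum is over sets $B$ of at most $d+1$ coordinates that include the fractional coordinates of $\sigma$, and $k_B$ is the number of ones of $\sigma$ outside $B$.

*Proof.* Let $\xi$ be uniform on $[0,1]^n$, and let $F_s$ be the face of $\Pi$ that maximizes $\sum(\xi_i-s)\sigma_i$. A face of dimension at least two has a direction orthogonal to $\mathbf 1$, and $\xi$ is almost surely not orthogonal to that direction. So almost surely every $F_s$ is a vertex or an edge, with $F_1=\{\mathbf 0\}$ and $F_0=\{\mathbf 1\}$. The union of these faces is connected, and we take a path in it.

The bound is trivial for $\mathbf 0$ and $\mathbf 1$. If another vertex $\sigma$ is on the path, duality gives numbers $\tau_i=s+\theta\cdot w_i$ with

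$$\xi_i\ge\tau_i\ \text{ if }\sigma_i>0,\qquad \xi_i\le\tau_i\ \text{ if }\sigma_i<1. \tag{3}$$

Vectors $\tau$ of this form make up a space of dimension at most $d+1$. In it, (3) defines a polyhedron containing no line, and we take $\tau$ to be a vertex. Then $\tau$ is determined by the equations $\tau_j=\xi_j$ for $j$ in a set $B$ of size at most $d+1$. Also

$$\sum\sigma_i(\tau_i-s)=\sum(1-\sigma_i)(\tau_i-s)=0,$$

which together with (3) forces $0\le s\le1$.

Fix $B$ and condition on $(\xi_j)_{j\in B}$. This fixes $\tau$ and its average $s$. Let $U$ and $V$ be the sets of ones and zeros of $\sigma$ outside $B$, with sizes $k$ and $l$. The probability of (3) is zero unless $B$ includes the fractional coordinates, $0\le s\le1$, and all factors of $\prod_U(1-\tau_i)\prod_V\tau_i$ are nonnegative. In that case it is at most this product. Now

$$\sum_U(1-\tau_i)=k(1-s)+\sum_B\sigma_j(\xi_j-s)\le(k+|B|)(1-s),$$
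$$\sum_V\tau_i=ls-\sum_B(1-\sigma_j)(\xi_j-s)\le(l+|B|)s.$$

By the inequality of arithmetic and geometric means, the product is at most $e^{2|B|}(1-s)^ks^l\le e^{2|B|}\binom{k+l}{k}^{-1}$. Sum over $B$. □

**Proposition 3.2.** Suppose $\Omega\ne\emptyset$ and every vertex of $P$ is within distance $\kappa$ of $\Omega$, where $\kappa$ is an integer. If $D\ge2\kappa+d$ is even, then $\mathcal M_D$ is irreducible. From any start it is within total variation distance $\epsilon$ of uniform after $(N+1)^{O(D)}\log(2/\epsilon)$ steps. The implied constant is absolute.

*Proof.* Assign to each vertex $v$ a nearest point $\psi(v)\in\Omega$. A vertex is determined by the locations of its zeros and ones. So each point of $\Omega$ is assigned to at most $\nu=(N+1)^{\kappa+d}$ vertices, and $P$ has at most $\nu|\Omega|$ vertices.

Given $y,y'\in\Omega$, let $J$ be the set where they differ, and put $w_i=(y_i'-y_i)(1,x_i)$ for $i\in J$. The map $\sigma_i=|\zeta_i-y_i|$ identifies $\Pi$ with the face of $P$ on which $\zeta=y$ off $J$. Proposition 3.1 gives a random path from $y$ to $y'$ in this face. Apply $\psi$ to it. Consecutive points are at an even distance of at most $2\kappa+d+1$, so they differ by at most $D$ flips.

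If the path visits $v$, then $v'=y+y'-v$ is also a vertex, since $\Pi$ is symmetric under $\sigma\mapsto\mathbf 1-\sigma$. Fix $v$ and $v'$. The pairs with $y+y'=v+v'$ all have the same $J$, and they are determined by the values of $y$ on $J$. For fixed $B$, each zero-one pattern of $\sigma$ outside $B$ arises from at most $2^{|B|}$ pairs. The reciprocal binomial coefficients of all patterns sum to $|J|-|B|+1$. Hence the expected number of these pairs whose path visits $v$ is at most

$$\Gamma=(2e^2)^{d+1}(N+1)^{d+2}.$$

Summing over $v$ and $v'$, the expected number of rounded paths through any point of $\Omega$ is at most $\nu^2\Gamma|\Omega|$.

Let $S\subset\Omega$ with $|S|\le|\Omega|/2$. At least $|S||\Omega|/2$ paths leave $S$. So at least $|S|/(2\nu^2\Gamma)$ points of $S$ have a neighbor outside it, and the conductance $\Phi$ is at least $(4\nu^2\Gamma(N+1)^D)^{-1}$. A lazy symmetric chain mixes within $2\Phi^{-2}\log(|\Omega|/\epsilon)$ steps (Sinclair and Jerrum (1989)), and $|\Omega|\le2^N$. □

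## 4. Three Covariates

Let $Q$ be the set of lattice points of a compact convex set in the plane. In this section the design is the *prism* $X=Q\times\{0,\dots,n\}$, with $n\ge0$ and $d=4$. Every grid with at most three covariates is a prism.

The last coordinate $z_i$ of $x_i$ is the *height* of subject $i$. The subjects over one point of $Q$ form a *stack*. Write $t=(t_0,t_1,t_2,t_3)$. We separate the *planar statistics*, which are the count and the first two coordinates of the moment, from the total height $h(\zeta)=\sum\zeta_iz_i$.

The first step rounds with exact planar statistics and overshoots the height by at most one. It relies on the fact that three fractional parts with an integer sum add up to 0, 1, or 2.

**Proposition 4.1.** Let $y\in\{0,1\}^N$ and $q\in Z^2$, and suppose $(q,s)$ is in the convex hull of the sites of the failures. Then at most five flips increase the count by 1, the planar moment by $q$, and $h$ by at most $s+1$, with one possible exception.

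In the exception, $n=0$ and there is a lattice triangle $T$ with a failure at each vertex $p_1,p_2,p_3$ and only successes at its other lattice points. It has an interior lattice point $w$ that holds a single subject, and $p_1+p_2+p_3-2w=q$.

*Proof.* Take an affine function $L$ on the plane that supports the convex hull of the failures from below at $q$. Then $L(q)\le s$. The *level* of a site $(x,z)$ is $z-L(x)$, so all failures have level at least 0. The *cost* of a set of flips is the sum of the levels of its failures minus the sum of the levels of its successes. Flips with the required planar effect increase $h$ by $L(q)$ plus their cost. We need cost at most 1.

Among the simplices containing $q$ whose vertices $p_i$ are projections of failures of level 0, choose a minimal one, $T$. Then $q$ is in its relative interior, and $0\le L\le n$ on $T$. By minimality, no failure of level 0 lies over a nonvertex point of $T$.

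Call a lattice point of $T$ *blocked* if no failure over it has level at most 1. Since every site is occupied, we have:

- Over a nonvertex lattice point $x$ of $T$ there is a success at height $\lfloor L(x)\rfloor$. Its level exceeds $-1$.
- Over a blocked point $x$ there is a success at height $\lceil L(x)\rceil$. Its level is at least 0.

If $q$ is not blocked, one flip is enough. Otherwise let $f$ be its vector of barycentric coordinates, which are rational and lie in $(0,1)$. Let $j$ be the largest integer such that the vectors of fractional parts $\{f\},\{2f\},\dots,\{jf\}$ are all barycentric coordinates of blocked points. It exists because some multiple of $f$ is integral. Let $x$ be the last of these points. The entries of $\{jf\}+f$ are positive and sum to 2, so there are three cases.

*Two entries are at least 1.* Then $T$ is a segment and $x+q=p_1+p_2$. Flip the failures of level 0 over $p_1$ and $p_2$, and a success of level at least 0 over $x$. The cost is at most 0.

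*Only entry $i$ is at least 1.* Then $x'=x+q-p_i$ is a nonvertex lattice point of $T$ with coordinates $\{(j+1)f\}$, so it is not blocked. Flip a failure of level at most 1 over $x'$, the failure over $p_i$, and the success over $x$. The cost is at most 1.

*All entries are less than 1.* Then $T$ is a triangle, and $w=p_1+p_2+p_3-q-x$ is in its interior. Flip the failures over the three vertices, the success over $x$, and a success of level greater than $-1$ over $w$. The cost is less than 1.

In the last case the two successes are at different sites unless $w=x$ and $L(w)$ is an integer. If that happens and $n\ge1$, the stack has a site of level $1$ or $-1$. Such a site holds only successes, and taking the second success from it gives cost at most 1. If $n=0$, we can use two subjects at $w$ unless there is only one. This is the exception. □

The exception does occur. Lemmens (2018) showed that the sums of $k$ distinct lattice points of a polygon fill their convex hull, apart from one family of triangles. The same triangles appear in the next proof.

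**Proposition 4.2.** If $n=0$ and $\Omega\ne\emptyset$, every vertex $v$ of $P$ is within distance 12 of $\Omega$.

*Proof.* We may assume $v$ is not integral. It has at most three fractional coordinates, and after exchanging successes and failures if necessary, they sum to 1. Round them down and apply Proposition 4.1 to their barycenter. Outside the exception, this gives a point of $\Omega$ within distance 6.

In the exception, flip the failures at the three vertices and give the subject at $w$ the value $-1$. The resulting integer vector $y'$ has $Ay'=t$ and is within distance 6 of $v$. A *repair* adds 1 or 2 at $w$ and flips at most four other subjects, keeping the statistics. It suffices to find a repair, so suppose there is none. Take $w$ as the origin.

Every other lattice point of $T$ holds a success in $y'$. Take a minimal lattice simplex in $T$ that contains $w$ and does not have it as a vertex. Its only nonvertex lattice point is $w$. It is not a segment, since successes at $a$ and $-a$ give a repair. So it is a triangle cut by $w$ into three unimodular triangles. Its vertices satisfy $a+b+b'=0$, and any two of them are a lattice basis.

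The point $-a$ is not in $Q$. A success there gives the repair just mentioned, and a failure there can be flipped along with successes at $b$ and $b'$. Likewise $-b,-b'\notin Q$.

Every lattice point is a nonnegative integer combination of two of $a,b,b'$. If $Q$ contained $\alpha a+\beta b$ with $\alpha,\beta\ge1$, or contained both $2a$ and $2b$, then by convexity it would contain $a+b=-b'$. After relabeling, therefore,

$$Q=\{b,\ b',\ 0,\ a,\ 2a,\dots,ka\}.$$

Take $y^*\in\Omega$, with value $j-1$ at $w$. Let $\delta_i$ be the number of successes at $ia$ in $y'$ minus the number in $y^*$. The moment equations show that the corresponding differences at $b$ and $b'$ both equal $\sum i\delta_i$. The count then gives

$$\sum_{i=1}^k(2i+1)\delta_i=j\in\{1,2\}. \tag{4}$$

Neither of the following occurs in $y'$ with $i,i'\geq1$, since each gives a repair:

(i) a failure at $ia$ and a success at $(i+1)a$, to be flipped along with successes at $b$ and $b'$;

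(ii) two different successes at $ia$ and $i'a$, and a failure at $(i+i')a$.

By (4), $k\ge2$ and some $\delta_i$ is negative. So there is a least $u\ge1$ with a failure at $ua$. By (i), the sites beyond $ua$ hold only failures. By (ii), $u\le2$. Thus $2a$ holds a failure, and (ii) shows that $a$ holds just one success.

If $2a$ holds no success, then $\delta_1\le1$ and $\delta_i\le0$ for $i\ge2$. The sum in (4) is then 3 or at most 0. If $2a$ holds a success, then $u=2$, so $\delta_1\in\{0,1\}$, and (ii) forces $k=2$. The sum is then 0 or 3 modulo 5. Both cases contradict (4). □

When $n\ge1$, Proposition 4.1 will give one rounding that is not too high and one that is not too low. We must find one in between. An *exchange* flips $k$ successes and $k$ failures and preserves the planar statistics. It is *simple* if $k=1$, or if $k\le3$, the two groups share no stack, and one group lies in $k$ different stacks.

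**Proposition 4.3.** Let $n\ge1$, and let $y\ne y'$ be zero-one vectors with the same planar statistics. Some simple exchange, applied to $y$ or to $y'$, reduces their distance and flips at most one subject on which they agree.

*Proof.* Suppose not. Let $U=\{i:y_i>y_i'\}$ and $V=\{i:y_i<y_i'\}$, and call the projections of their sites $U$-points and $V$-points. No point is of both kinds, or an exchange with $k=1$ would work.

Choose $k\in\{2,3\}$ members of $U$ and $k-1$ members of $V$. Let $u$ be the sum of the points of the former minus the sum of the points of the latter. Suppose a further subject $e$ over $u$ is not in $U$. If $y_e=0$, flipping all $2k$ subjects is an exchange on $y$. Otherwise $y_e=y_e'=1$, and it is an exchange on $y'$. Either way the distance falls.

For $k=2$, if $u\in Q$ is not a $U$-point, such an $e$ exists because every stack has at least two subjects, and the exchange is simple. Hence:

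$$\text{If } p,p' \text{ belong to different members of } U,\ q \text{ is a } V\text{-point, and } p+p'-q\in Q,\text{ then } p+p'-q \text{ is a } U\text{-point.} \tag{5}$$

The same holds with $U$ and $V$ interchanged.

No $V$-point lies on a segment joining $U$-points, because (5) would give a shorter such segment containing it. The symmetric statement also holds.

No segment $pp'$ joining $U$-points crosses a segment $qq'$ joining $V$-points. Otherwise take a crossing whose quadrilateral has least area, and write the crossing point as $\lambda p+\lambda'p'=\mu q+\mu'q'$. By symmetry, let $\mu$ be the largest weight. Then

$$u=p+p'-q=(1-\lambda/\mu)p+(1-\lambda'/\mu)p'+(\mu'/\mu)q'$$

lies in the quadrilateral, so it is a $U$-point. It is not a vertex and is not on $qq'$. It can therefore replace $p$ or $p'$ in a smaller crossing.

The hulls of the two kinds of points meet, since $U$ and $V$ have the same planar barycenter. We have shown that their boundaries are disjoint. So we may assume that the hull of the $V$-points is interior to that of the $U$-points. Triangulate the latter using all the $U$-points. The edges form a connected set that misses the boundary of the inner hull. Thus all $V$-points are interior to one triangle $T$, whose vertices $p_1,p_2,p_3$ are its only $U$-points.

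We have $|V|=|U|\ge3$. Fix a member of $V$, over a point $q$ that is not the centroid of $T$ if there is such a member. Let $q_0$ be the point of another member, and let $f$ and $\lambda$ be the barycentric coordinates of $q$ and $q_0$. Whenever the $i$th coordinates of $q_j$ and $q$ sum to at least 1, put $q_{j+1}=q_j+q-p_i$. This lies in $T$, so it is a $V$-point by (5). It differs from $q$, so it belongs to a different member and the process can continue.

The process must stop. Otherwise the $i$th coordinate $\{\lambda_i+jf_i\}$ of $q_j$ cycles through at least $1/f_i$ positive values, equally spaced modulo 1. Its mean exceeds $(1-f_i)/2$, and the three means sum to more than 1.

At the last point $q'$, the point $u=p_1+p_2+p_3-q-q'$ is interior to $T$, so it is not a $U$-point. There is a subject over $u$ besides the two chosen members of $V$. This is clear unless $u=q=q'$, and in that case $q$ is the centroid and all of $V$ lies over it. We get a simple exchange with $k=3$, a contradiction. □

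**Proposition 4.4.** Let $n\ge1$. Let $y^-$ and $y^+$ be zero-one vectors with the same planar statistics that differ in $2r$ places, and let $\tau$ be an integer with $h(y^-)\le\tau\le h(y^+)$. Some zero-one vector with these planar statistics has total height $\tau$ and agrees with $y^-$ outside those $2r$ places and at most $r+8$ others.

*Proof.* First suppose a stack has a success at height $a$ and a failure at height $b>a$. For each integer $0<s\le b-a$, at most four flips in the stack raise $h$ by exactly $s$ and keep the count. To see this, retain one subject at each height from $a$ to $b$, including the given two. Let $u$ be the highest success at or below $b-s$. If $u=b-s$, move it to $b$. Otherwise let $u'$ be the next success above $u$, or $u'=b$ if there is none. Move the success at $u'$, if any, to $b$. Move the one at $u$ to $u+s-(b-u')$, which is strictly between $u$ and $u'$.

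By Proposition 4.3, a path of at most $r$ simple exchanges joins $y^-$ to $y^+$, and it touches at most $r$ additional subjects. If no point of the path has total height $\tau$, there are consecutive points $y,y'$ with $h(y)<\tau<h(y')$. If their exchange has $k=1$, the first paragraph finishes the proof.

Otherwise we may assume that the subjects who become successes lie in different stacks. The other case reduces to this one by exchanging successes and failures and turning the prism upside down, which changes $h$ only by a constant. The heights $z_i$ of these subjects sum to at least $h(y')-h(y)$.

For each of them with $z_i>0$, take a subject of height 0 in the same stack. It has the same response in $y$ and $y'$. If it is a success, $h(y)$ can be raised in that stack by any integer up to $z_i$. If it is a failure, $h(y')$ can be lowered by any integer up to $z_i$. These allowances total at least $(\tau-h(y))+(h(y')-\tau)$, so one of $y,y'$ can be brought to $\tau$. This takes at most two full swaps and one partial adjustment, or eight flips. □

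**Theorem 4.1.** Let the design be a prism, for example any grid with at most three covariates. Assume the column sums are positive and $\Omega\ne\emptyset$. Then every vertex of $P$ is within distance 38 of $\Omega$. Consequently the moves of degree at most 80 connect $S_0$, and $\mathcal M_{80}$ is within $\epsilon$ of the conditional distribution after $(N+1)^{C}\log(2/\epsilon)$ steps, for an absolute constant $C$.

*Proof.* By Proposition 4.2 we may assume $n\ge1$. Let $\bar P\subset[0,1]^N$ be the polytope defined by the three planar constraints, so that $P=\bar P\cap\{h=t_3\}$.

Suppose $t_3$ is the minimum or maximum of $h$ on $\bar P$. By duality there is a plane such that every point of $P$ equals 1 on one side of it and 0 on the other. Only the subjects on the plane vary. Their sites are all the points of a lattice of rank at most two that lie in a convex set. After a change of coordinates, Proposition 4.2 applies.

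Otherwise let $v$ be a vertex of $P$. It is a vertex of $\bar P$, or it is interior to an edge on which $h$ is not constant. Taking neighbors in the first case and endpoints in the second, we find vertices $v^\pm$ of $\bar P$, within distance 4 of $v$, with

$$h(v^-)<t_3<h(v^+).$$

The fractional coordinates of $v^-$ sum to 0, 1, or 2. If the sum is 0, put $y^-=v^-$. If it is 1, round them down and apply Proposition 4.1 to their barycenter. If it is 2, do the same after exchanging successes and failures and turning the prism over. In each case we get a zero-one vector $y^-\in\bar P$, within distance 6 of $v^-$, with

$$h(y^-)\le h(v^-)+1<t_3+1.$$

Since $h(y^-)$ is an integer, it is at most $t_3$. By symmetry there is a zero-one vector $y^+\in\bar P$, within distance 6 of $v^+$, with $h(y^+)\ge t_3$.

Both are within distance 10 of $v$. Proposition 4.4, with $r\le10$, gives $y\in\Omega$. Where $y^-$ and $y^+$ differ, $|y_i-v_i|\le1=|y_i^--v_i|+|y_i^+-v_i|$. Hence $\|y-v\|_1\le20+10+8=38$. The remaining assertions follow from Proposition 3.2. □

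The second case of the proof never uses $\Omega\neq\emptyset$. So on a three-dimensional prism with positive column sums, every integer point interior to $A[0,1]^N$ is the statistic of some table. For interior statistics this is a three-covariate counterpart of the feasibility test in Proposition 4.2 of Chen, Dinwoodie *et al.* (2005).

By Example 2.1 and the theorem, the least degree that works for all three-covariate grids is between 6 and 80. We do not know whether it is 6.

## 5. Many Covariates

Now let $X$ be a grid in any dimension $m$. By Proposition 2.1, a bound that is independent of the numbers of levels requires a condition on the data.

Call $\ell(x)=\alpha+\beta\cdot x$ *normalized* if $\|\beta\|_1=1$. Then $|\ell(x)|$ is the distance from $x$ to the hyperplane $\ell=0$. For $0<\eta\le1$, say that the data have *overlap* $\eta$ if

$$H_\ell\ \ge\ \eta\cdot\#\{i:|\ell(x_i)|\le\eta\}\qquad\text{for every normalized }\ell. \tag{6}$$

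By (1), this depends on the responses only through $t$. When the maximum likelihood estimate exists, (6) holds with $\eta=\min\{1,\min_\ell H_\ell/N\}>0$. It may hold with a much larger $\eta$, since it counts only the subjects near the hyperplane.

In any dimension we can round with an error that does not depend on the numbers of levels.

**Proposition 5.1.** On a grid with positive column sums, let $\zeta\in[0,1]^N$ have an integer count and at most $r$ fractional coordinates. There is a zero-one vector with the same count, within distance $6r$ of $\zeta$, whose moment is within distance $4r$ of the moment of $\zeta$.

*Proof.* It suffices to reduce the number of fractional coordinates while moving $\zeta$ by at most 6 and its moment by at most 4. Since the count is an integer, a nonintegral $\zeta$ has at least two fractional subjects. Choose a closest pair, with sites $a$ and $b$ at distance $L$.

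If $L\le2$, transfer mass from one to the other until one is integral. This moves $\zeta$ by at most 2 and the moment by at most 2.

If $L>2$, round each point $a+j(b-a)/L$, for $0\le j\le L$, to the nearest site, with ties rounded up. Choose one subject at each of these sites, with the given two at the ends. Let their values be $g_0,\dots,g_L$. The interior values are integers, by the choice of the pair. Exchanging successes and failures if necessary, assume $f=g_0+g_L\le1$, and put $q=Lg_L/f$.

Set $g_0$ and $g_L$ to zero, and let $j\le q<j'$ be the nearest zero positions on either side of $q$. Place the mass $f$ on $j$ and $j'$ with mean $q$. All values strictly between them are 1, so the vacancy $1-g$ has total mass $2-f$ on $\{j,\dots,j'\}$.

Now slide an interval of length $2-f$ through $[j,j'+1]$, and give position $i$ a vacancy equal to the length of its intersection with $[i,i+1]$. The mean position of the vacancy passes continuously from its least possible value to its greatest. Stop when it equals the previous mean.

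These two changes move $\zeta$ by at most $2f+2(2-f)=4$. They preserve $\sum g_i$ and $\sum ig_i$. The chosen sites are within $1/2$ of equally spaced points, so the moment moves by at most 2. At most two fractional subjects remain among those chosen, and they are within distance 2. If there are two, finish with the transfer above. □

The remaining error will be corrected from a reserve of subjects. Rounding with a reserve is a familiar device for subset sums (Conlon, Fox, and Pham (2023); Chen, Hu, Mao, and Zhang (2026)). Here the reserve must be created close to a given vertex, and the overlap condition pays for it.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. On any grid with $m$ covariates and positive column sums, if $\Omega\ne\emptyset$ and the data have overlap $\eta$, then every vertex of $P$ is within distance $Cm^4/\eta$ of $\Omega$. Consequently, for an even $D=O(m^4/\eta)$, the moves of degree at most $D$ connect $S_0$, and $\mathcal M_D$ is within $\epsilon$ of the conditional distribution after $(N+1)^{O(D)}\log(2/\epsilon)$ steps.

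*Proof.* Put $g=40md$, $\rho=6g$, and $K=12g\rho$, so that $K=O(m^4)$. Three cases are immediate.

- Suppose $|X|<6g$. Since $|X|\ge2^m$, there are only finitely many such grids in all. Eisenbrand and Weismantel (2020) show that if $\Omega\ne\emptyset$ and the entries of $A$ are at most $\Delta$ in absolute value, every vertex of $P$ is within $d(2d\Delta+1)^d$ of $\Omega$. This gives an absolute constant.
- Suppose there are fewer than $3g$ successes, or fewer than $3g$ failures. Then $P$ has diameter at most $6g$.
- Suppose $H_\ell<2K$ for a normalized $\ell$. By (6), at most $2K/\eta$ subjects have $|\ell(x_i)|\le\eta$. At any point of $P$, the others have total misplaced mass at most $2K/\eta$. So $P$ has diameter at most $6K/\eta$.

Assume none of these holds, and fix a vertex $v$.

*Locating the reserve.* For any point $o$ of the convex hull of $X$, the sites within $\rho$ of $o$ form a translated grid with at least $6g$ sites. So at least one of the following holds.

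(a) Some $\mu$ with $0\le\mu\le v$ has total mass $3g$ and barycenter within $\rho$ of $o$.

(b) Some $\mu$ with $0\le\mu\le\mathbf 1-v$ has total mass $3g$ and barycenter within $\rho$ of $o$.

Each condition defines a nonempty closed set of points $o$. The hull is connected, so we can fix an $o$ that satisfies both.

Within $\rho$ of $o$, choose disjoint pairs of sites $(x,x+e)$, with $10d$ pairs for each of the $2m$ signed coordinate vectors $e$. This uses $g$ sites. It can be done greedily, since each direction offers at least $2g$ disjoint pairs. Let $G$ consist of one subject at each chosen site. Let $\gamma$ be the increment to $v$, supported on $G$, that gives each pair the value 1 at $x$ and 0 at $x+e$.

*Paying for the reserve.* Call $\delta$ admissible if $v+\delta\in[0,1]^N$ and $\|\delta\|_1\le2K/\eta$. We claim that some admissible $\delta$ vanishes on $G$ and has $A\delta=-A\gamma$.

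For an affine function $\ell$, put $b=|\ell(o)|+\rho\|\beta\|_1$, which bounds $|\ell|$ on $G$. By the separation theorem, it suffices to find for each $\ell$ an admissible $\delta$, vanishing on $G$, with $\sum\delta_i\ell(x_i)\ge gb$. Erasing the coordinates in $G$ loses at most $gb$. So it is enough to reach $2gb$ with any admissible $\delta$.

If $|\ell(o)|\ge5\rho\|\beta\|_1$, take $\delta=-\mu$ from (a) or $\delta=\mu$ from (b), according to the sign of $\ell(o)$. This gives at least $3g(|\ell(o)|-\rho\|\beta\|_1)\ge2gb$.

Otherwise normalize $\ell$, so that $2gb\le K$. By (6), the subjects with $|\ell(x_i)|\le\eta/2$ contribute at most half of $H_\ell$. The others contribute at least $K$. Correcting misplaced mass of total at most $2K/\eta$ among them gives $\sum\delta_i\ell(x_i)\ge K$. This proves the claim.

*Rounding.* The point $v+\gamma+\delta$ lies on the face of $P$ where $G$ has its prescribed values. Distance to $\lfloor v\rfloor$ is an affine function on the cube. So some vertex $v'$ of this face is within $2K/\eta+g+d$ of $\lfloor v\rfloor$.

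Apply Proposition 5.1 to $v'$ with $r=d$. The count stays correct, and each coordinate of the moment is wrong by an integer of size at most $4d$. At most $6d$ subjects of $G$ have changed, so at least $4d$ pairs remain intact for each $e$. Flipping an intact pair adds $e$ to the moment. At most $4dm$ such swaps produce a point of $\Omega$, and its distance from $v$ is at most

$$2K/\eta+g+8d+8dm=O(m^4/\eta).$$

Proposition 3.2 gives the remaining assertions. □

**Example 5.1** (Fitted Probabilities Away from 0 and 1). Suppose the column sums are equal and all maximum likelihood fitted probabilities lie in $[p,1-p]$, with $p>0$. The vector of fitted probabilities belongs to $P$, so $H_\ell\ge p\sum|\ell(x_i)|$. A normalized $\ell$ has $|\beta_j|\ge1/m$ for some $j$. Then $|\ell|$ averages at least $1/(2m)$ along each grid line in direction $j$.

The data therefore have overlap $p/(2m)$, and moves of degree $O(m^5/p)$ connect the fiber. For binary covariates this is polynomial in $m$, although the table has $2^m$ columns.
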